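\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\rate}{\mathrm{rate}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Statistical Learning from Attribution Sets\\ with an Unknown Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
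\maketitle

\begin{abstract}
A privacy-preserving advertising API reports each conversion as an attribution set: a window of $k$ clicks, one of which caused it. Existing guarantees for this model need the prior $\pi$ over the position of the converting click, or an estimate of it. We determine what this knowledge is worth, in samples and in computation. For every prior, we find the number of conversions needed to learn a class of $2^d$ hypotheses without it, up to absolute constants. One algorithm attains this number for all priors at once. When $d\ge k$, the prior has no statistical value beyond a constant factor. Its computational value can be exponential. With the prior, one call to Empirical Risk Minimization (ERM) gives the optimal rate. Without it, we find the trade-off between conversions and ERM calls, again up to constants: a learner making about $\binom{k+j}{j}$ calls can exploit only the $j$ heaviest positions of the prior. This lower bound is unconditional. Under the bipartite planted clique conjecture, a polynomial gap persists for an explicit class on which ERM takes linear time. The upper bounds allow overlapping sets and any conversion rate up to $1/2$. The matching lower bounds hold when conversions are sufficiently rare.
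\end{abstract}

\section{Introduction}

Automated bidding in web advertising rests on models that predict whether a click will lead to a conversion. Browsers that block cross-site tracking no longer reveal which click caused which conversion. What remains, for each conversion, is a window of $k$ clicks that might be responsible. Applebaum et al.\ (2026a) call these windows \emph{attribution sets} and show how to learn from them. In their model, an oblivious adversary places each window so that the converting click occupies position $r$ with probability $\pi[r]$. They build an unbiased estimator of the population loss from $\pi$. For $n$ clicks and VC dimension $d$, minimizing it gives regret $\widetilde O(\Sigma^{-1}\sqrt{d/n})$, where $\Sigma=\|\pi\|_2^2$.

The prior describes the delay between a click and its conversion, so measuring it directly requires the links that the API hides. Applebaum et al.\ regard at least partial knowledge of $\pi$ as essential for identifiability, and suggest estimating it from a labeled sample. They leave open the problem of learning the prior and the conversion model together from the stream. That problem is the subject of this paper.

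\subsection{Our contributions}

Let $p$ be the conversion rate and $m=np$ the expected number of conversions. We say that a learner has \emph{cost} $V$ if its regret is $O(p\sqrt{V/m})$, so that $O(V/\epsilon^2)$ conversions give regret $p\epsilon$. Let $\Sigma_j$ be the sum of the $j$ largest values of $\pi[r]^2$, with $\Sigma_j=\Sigma$ for $j\ge k$. Define
\begin{equation}\label{eq:Phi}
\Phi=\min\Big\{dk,\ \min_{j\in[k]}\frac{d+jL_j}{\Sigma_j}\Big\},\qquad
L_j=\log\Big(e+\frac{dk}{j^2}\Big),\qquad
Q_j=2\binom{k+j-1}{j}+3 .
\end{equation}
For classes of at most $2^d$ hypotheses, the optimal costs are as follows. They hold for every prior, up to absolute constants, in the worst case over the conversion rate.

\begin{center}
\begin{tabular}{lll}
\toprule
Prior & Access to the class & Optimal cost\\
\midrule
known & one ERM call & $d/\Sigma$\\
unknown & unrestricted & $k+\Phi$\\
unknown & $Q$ ERM calls, $Q_j\le Q\le\min\{Q_{j+1},2^{cd}\}$ & $k+d\min\{k,1/\Sigma_j\}$\\
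\bottomrule
\end{tabular}
\end{center}

The first row is a baseline. The other two are our main results, and Corollary~\ref{cor:main} states them precisely.

First, we show that the prior is not needed. Theorem~\ref{thm:est} gives a loss estimator that uses no labels and competes with the best member of any dictionary of attribution rules. With $2k+3$ ERM calls, it has regret $O(\Sigma^{-1}\sqrt{p(d+\log k)/n}+\sqrt{pk/n})$. The first term already improves on the known-prior bound above by about $\sqrt p$, and the second does not depend on the class.

Second, we find the statistical price of an unknown prior (Theorems~\ref{thm:sharp} and~\ref{thm:stat}). Up to a factor $\log(e+k/d)$, the quantity $\Phi$ equals $d\min\{k,1/\Sigma_d\}$. Thus a class of dimension $d$ lets the learner exploit about the $d$ heaviest positions of the prior. The richer the class, the less the prior matters.

Third, we find the computational price (Theorems~\ref{thm:calls} and~\ref{thm:oracle}). With polynomially many ERM calls, a learner can do no better than to use the single heaviest position or to weight all positions equally. The optimal rate can therefore take exponentially many calls, even when it equals the known-prior rate. Theorem~\ref{thm:clique} gives a conditional gap that does not rely on black-box access.

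\subsection{Related literature}

Delayed-feedback models (Chapelle, 2014) fit delays and conversion probabilities jointly, but they observe which click converted. The closest prior-free result is due to Chen et al.\ (2026). They learn when inputs and labels are joined by an unknown perfect matching in a known graph. Their effective sample size is $n/k$ on $k$-regular graphs, which parallels the term $dk$ in \eqref{eq:Phi}. It does not improve when the delays are concentrated. Our basic statistic centers both the counts and the features, a device taken from learning with label proportions (Busa-Fekete et al., 2025; Applebaum et al., 2026b). Features and attribution sets are independent given the labels, and we exploit this in the spirit of co-training (Blum and Mitchell, 1998).

The Gaussian analogue of our problem is sparse clustering. Jin et al.\ (2017) locate its phase boundaries for signals of equal size. Their simple and sparse aggregation methods correspond to the dictionary of Theorem~\ref{thm:calls}. L\"offler et al.\ (2022) give evidence of a computational gap there, and Ding et al.\ (2024) study subexponential trade-offs for sparse PCA. Logarithms of the form $L_j$ arise in sparse detection (Baraud, 2002; Collier et al., 2017). Our results concern agnostic learning of arbitrary classes from dependent windows, and they are sharp for every profile of the prior. Comparing with a learner that knows a distribution up to permutation follows Orlitsky and Suresh (2015) and Valiant and Valiant (2016).

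Lower bounds against optimization oracles were proved for online learning by Hazan and Koren (2016). Our planted clique reduction follows the line of Berthet and Rigollet (2013). It uses Gaussianization, rotation and cloning steps from Ma and Wu (2015) and Brennan et al.\ (2018).

\section{Preliminaries and Notation}

\noindent\textbf{The observation model.} The pairs $(X_i,Y_i)$, $i\in[n]$, are drawn i.i.d.\ from a distribution $\cD$ on $\cX\times\{0,1\}$. We write $p=\PP(Y=1)\in(0,1/2]$, $m=np$ and $\eta(x)=\PP(Y=1\mid X=x)$. The learner sees $X_1,\dots,X_n$ and one attribution set per conversion.

\medskip\noindent\textbf{The adversary.} Positions $r_1,\dots,r_n$ are drawn i.i.d.\ from a prior $\pi$ on $[k]$, independently of the sample, where $k\le n$. Put $t_i=i-r_i$. If $Y_i=1$, the adversary reports the window $\{t_i+1,\dots,t_i+k\}$, with indices modulo $n$. The collection of sets is described by the counts\footnote{Our algorithms discard the first and last $k$ clicks and ignore the order in which sets were generated. The upper bounds therefore also hold under the conventions of Applebaum et al.\ (2026a).}
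\[
N_t=\#\{i: Y_i=1,\ t_i=t\},\qquad \E N_t=p .
\]

\noindent\textbf{Learning goal.} Hypotheses $h\in\cH$ map $\cX$ to $[0,1]$. The loss is $\ell(z,y)=f_1(z)+yf_2(z)$, with $f_1$ bounded and, after rescaling, $|f_2|\le1$. Let $\cL(h)=\E\,\ell(h(X),Y)$ and $\Reg(h)=\cL(h)-\inf_{h'\in\cH}\cL(h')$. We make no realizability assumption. As in Applebaum et al.\ (2026a), the learner knows $p$, $\E f_1(h(X))$ and $\E f_2(h(X))$. Our lower bounds give it the whole marginal of $X$.

Let $\cG=\{f_2\circ h:h\in\cH\}$. Define the \emph{lift} of $g$ as $\Delta(g)=\E[g(X)\mid Y=1]-\E g(X)$, and put $\Delta^*=\sup_{g\in\cG}|\Delta(g)|\le2$. Then
\begin{equation}\label{eq:loss}
\cL(h)=\E f_1(h(X))+p\,\E f_2(h(X))+p\,\Delta(f_2\circ h).
\end{equation}
Only the last term is unknown, so regret $O(p)$ is trivial. We write
\[
\rate(V)=p\min\{1,\sqrt{V/m}\}.
\]

\noindent\textbf{ERM calls.} A call specifies a finite signed measure on $\cX\times\{0,1\}$. It returns an $h\in\cH$ minimizing the integral of $\ell(h(x),y)$, with ties broken arbitrarily. The algorithm of Applebaum et al.\ (2026a) is one such call. A \emph{$Q$-call learner} accesses $\cH$ only through at most $Q$ adaptive calls. It sees each returned hypothesis in full, has unlimited computation, and may output any function from $\cX$ to $[0,1]$.

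\medskip\noindent\textbf{Further notation.} The letters $c,C$ denote positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean, $e_r$ is a standard basis vector, and $\one$ is the all-ones vector. Vectors in $\R^k$ are extended by zero outside $[k]$. For a permutation $\rho$ of $[k]$, we put $\pi^\rho[r]=\pi[\rho(r)]$. Throughout, $d\ge1$ is an integer, suprema are measurable, and the minimizers requested in ERM calls exist.

\section{A Prior-Free Estimator for $\cL(h)$}\label{sec:est}

Assume $n\ge20k$; otherwise we estimate all lifts by zero. Choose three disjoint \emph{segments} of $\lfloor(n-2k)/3\rfloor$ consecutive indices in $\{k+1,\dots,n-k\}$. Let $T_a$ be the set of $t$ for which $\{t+1,\dots,t+k\}$ lies in segment $a$. Put $m_0=p|T_a|$, so that $m/4\le m_0\le m$. The counts $(N_t)_{t\in T_a}$ depend only on clicks in segment $a$, so the three segments provide independent data.

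An \emph{attribution rule} is a vector $w\in\R^k$ that gives credit $w[r]$ to position $r$. Last-touch attribution is $e_k$, and linear attribution is $\one$. With $\bar g=g-\E g(X)$, define
\[
v_{a,i}(w)=\sum_{t\in T_a}(N_t-p)\,w[i-t],\qquad S_a(w,g)=\sum_i v_{a,i}(w)\,\bar g(X_i).
\]
Lemma~\ref{lem:mom} shows that $\E S_a(w,g)=m_0\ip{w}{\pi}\Delta(g)$. The prior thus enters only through a factor common to all $g$. For $w=\one$ this factor is known.

A \emph{dictionary} is a finite list $\cW$ of nonzero rules, with lengths $\len(w)$ satisfying $\sum_{w\in\cW}e^{-\len(w)}\le1$. It may be computed from the first segment. Given a dictionary, the estimator has three steps, in which $0/0$ is read as $0$.
\begin{enumerate}
\item \emph{Search.} Find $(\widehat w,\widehat g)\in\cW\times\cG$ maximizing $|Z(w,g)|$, where
\[
Z(w,g)=\frac{S_2(w,g)}{\|v_2(w)\|\sqrt{d+\len(w)}} .
\]
\item \emph{Calibrate.} Let $\widehat\Delta_0$ be $S_3(\one,\widehat g)/m_0$, clipped to $[-2,2]$.
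\item \emph{Rescale.} Put $\widehat\Delta(g)=\widehat\Delta_0\,Z(\widehat w,g)/Z(\widehat w,\widehat g)$. Define $\widehat\cL$ by \eqref{eq:loss}, with $\widehat\Delta$ in place of $\Delta$.
\end{enumerate}
The search takes two ERM calls per rule, and minimizing $\widehat\cL$ takes one more.

\begin{theorem}\label{thm:est}
Let $\cG$ have pseudo-dimension at most $d$, and put
\[
\kappa=\min_{w\in\cW}\ (d+\len(w))\,\frac{\|w\|^2}{\ip{w}{\pi}^2}.
\]
Conditionally on the first segment, with probability at least $0.96$,
\[
\sup_{h\in\cH}|\widehat\cL(h)-\cL(h)|\le Cp\Big(\sqrt{k/m}+\min\big\{\Delta^*,\sqrt{\kappa/m}\big\}\Big).
\]
The left side never exceeds $4p$.
\end{theorem}

The full proof is in Appendix~\ref{app:est}.

\begin{proof}[Proof sketch]
Given the labels and the sets, $Z(w,g)=\alpha(w)\Delta(g)+O(1)$ uniformly, for some unknown numbers $\alpha(w)$. So $Z$ is a rank-one array with bounded noise. The row through its largest entry determines all lifts up to one scalar. The rule $\one$ supplies that scalar. It is noisy, but we apply it to only one function, so it costs $k$ rather than $dk$.
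\end{proof}

\begin{remark}[The prior is learned too]
Suppose $\Delta^*\ge C\sqrt{(k+\kappa)/m}$. The proof then gives $|\Delta(\widehat g)|\ge\Delta^*/2$. Put $\widehat\pi[r]=S_3(e_r,\widehat g)/S_3(\one,\widehat g)$. By Lemma~\ref{lem:mom} and Markov's inequality, $\|\widehat\pi-\pi\|\le C\sqrt{k/m}/\Delta^*$ with probability at least $0.9$.
\end{remark}

\section{From the Estimator to ERM Algorithms}\label{sec:alg}

Let $\widehat h$ minimize $\widehat\cL$. Its regret is at most twice the error in Theorem~\ref{thm:est}. It remains to choose the dictionary. Neither choice below uses any information about $\pi$.

\begin{theorem}\label{thm:calls}
Let $\cG$ have pseudo-dimension at most $d$, and let $j\in[k]$. There is a $Q_j$-call learner such that, for every $\cD$ and $\pi$, with probability at least $0.9$,
\[
\Reg(\widehat h)\le C\,\rate\Big(k+\min\Big\{dk,\ \frac{d+\log Q_j}{\Sigma_j}\Big\}\Big).
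\]
\end{theorem}

Since $\Sigma_1\ge\Sigma^2$, the case $j=1$ gives the bound with $2k+3$ calls quoted in the introduction. For finite classes, a dictionary computed from the data gives the exact rate.

\begin{theorem}\label{thm:sharp}
Let $|\cH|\le2^d$. There is a learner such that, for every $\cD$ and $\pi$, with probability at least $0.9$,
\[
\Reg(\widehat h)\le C\,\rate(k+\Phi).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:alg}.

\begin{proof}[Proof sketch]
For Theorem~\ref{thm:calls}, we list all ways of distributing $j$ units of credit among the $k$ positions. For Theorem~\ref{thm:sharp}, each hypothesis proposes rules of its own by thresholding the vector $(S_1(e_r,g))_{r\in[k]}$. These rules have length about $d$, however large their supports are. A hypothesis of largest absolute lift proposes a good one.
\end{proof}

\section{Lower Bounds}\label{sec:low}

Fix any prior $\pi$. In the next two theorems the learner may depend on $\pi$, while the data come from a permutation or a perturbation of it. The losses are
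\[
\ell_b(z,y)=1+(b-y)z .
\]
Up to a constant, this is the net cost of buying a click at price $b$ with probability $z$. The proofs are in Appendix~\ref{app:low}.

\subsection{The statistical price}

\begin{theorem}\label{thm:stat}
Let $d\ge C$.
\begin{enumerate}
\item[(a)] Suppose $np^2\Sigma\le cd$. There are a loss and a class of $2^d$ hypotheses with the following property. Every learner has regret at least $c\,\rate(\Phi)$ with probability at least $1/3$, for some $\cD$ and some permutation of $\pi$.
\item[(b)] Suppose $np^2\Sigma\le c$. There are a loss and a class of two hypotheses with the following property. Every learner has regret at least $c\,\rate(k)$ with probability at least $1/3$, for some $\cD$ and some prior $\pi'\ge\pi/2$.
\end{enumerate}
\end{theorem}

The condition in (a) reads $p\le c\epsilon_0^2$, where $p\epsilon_0=p\sqrt{d/(m\Sigma)}$ is the known-prior regret. It allows heavily overlapping sets. Part (a) also applies to every binary class of VC dimension at least $2d$.

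\begin{remark}[Known prior]\label{rem:known}
If $\pi$ is known and $n\ge20k$, take $\widehat\Delta(g)=S_2(\pi,g)/(m_0\Sigma)$. By Lemma~\ref{lem:mom} and \eqref{eq:dev}, its error is $O(\sqrt{d/(m\Sigma)})$ uniformly in $g$, with probability at least $0.9$. So one call achieves cost $d/\Sigma$. The proof of (a), without the permutation, shows that this is optimal under the condition of (a).
\end{remark}

\subsection{The computational price}

\begin{theorem}\label{thm:oracle}
Let $d\ge C$, $np^2k\le c$, $j\in[k]$ and $1\le Q\le\min\{Q_{j+1},2^{cd}\}$. For every $Q$-call learner there are a class of at most $2^d$ hypotheses, a distribution $\cD$ and a permutation of $\pi$ such that, under the loss $\ell_p$, with probability at least $1/3$,
\[
\Reg(\widehat h)\ge c\,\rate\big(d\min\{k,1/\Sigma_j\}\big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
We hide one useful hypothesis among $2^d-1$ random decoys. A call returns it only if the weights of the call correlate well with the permuted prior. Until then, the learner knows nothing about the permutation. It has to guess, and $Q_{j+1}$ guesses capture no more than the $j$ heaviest positions, up to constants.
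\end{proof}

Together, these theorems give the table in the introduction. Let $\mathcal N(\pi)$ be the set of priors $\pi'$ with $\pi'\ge\pi^\rho/2$ for some $\rho$. Let $m^*(\epsilon)$ be the least number such that regret $p\epsilon$ can be guaranteed with probability $0.9$ whenever $np\ge m^*(\epsilon)$. The guarantee must hold for all losses, all classes with $|\cH|\le2^d$, all $\cD$, and all priors in $\mathcal N(\pi)$. Define $m^*_Q(\epsilon)$ in the same way for $Q$-call learners.

\begin{corollary}\label{cor:main}
For every prior $\pi$, all $d\ge C$ and $\epsilon\le c$, and all $j\in[k]$ and $Q$ with $Q_j\le Q\le\min\{Q_{j+1},2^{cd}\}$,
\[
m^*(\epsilon)=\Theta\Big(\frac{k+\Phi}{\epsilon^2}\Big),\qquad
m^*_Q(\epsilon)=\Theta\Big(\frac{k+d\min\{k,1/\Sigma_j\}}{\epsilon^2}\Big).
\]
The first formula needs no condition on $j$ or $Q$.
\end{corollary}

\begin{proof}
Every $\pi'\in\mathcal N(\pi)$ has $\Sigma_j(\pi')\ge\Sigma_j(\pi)/4$. A class of size at most $2^d$ has pseudo-dimension at most $d$. So Theorems~\ref{thm:calls} and~\ref{thm:sharp} give the upper bounds. For any $m$, the conditions of Theorems~\ref{thm:stat} and~\ref{thm:oracle} hold with $p=m/n$ and $n$ large. These theorems give the lower bounds.
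\end{proof}

Four examples illustrate the results.
\begin{enumerate}
\item \textbf{Rich classes.} If $d\ge k$, taking $j=k$ in \eqref{eq:Phi} gives $k+\Phi=\Theta(d/\Sigma)$ for every prior. Theorem~\ref{thm:calls} gives the same cost for infinite classes, because $\log Q_k=O(k)$.
\item \textbf{Peaked priors.} Suppose the sorted entries of $\pi$ are proportional to $2^{-r}$, or to $r^{-a}$ for a fixed $a>1/2$. Then $\Sigma_1=\Omega(\Sigma)$, and $2k+3$ calls achieve cost $k+(d+\log k)/\Sigma$.
\item \textbf{Unimodal priors.} Here the $r$ heaviest positions form an interval $I_r$. Put $G=\max_r\pi(I_r)^2/r$. The $r$-th largest entry is at most $\sqrt{G/r}$, so $\Sigma\le G\log(ek)$. The dictionary of all intervals therefore achieves cost $k+(d+\log k)\log(ek)/\Sigma$ with $O(k^2)$ calls.
\item \textbf{Scattered priors.} If $\pi$ is uniform on $s$ unknown positions, then $\Phi=\Theta(ds+s^2\log(1+dk/s^2))$. Take $d=k=s^2$. The optimal cost is $s^3$, with or without the prior. With polynomially many calls it is $s^4$, which is the cost of linear attribution. Reaching $O(s^3)$ takes $\exp(\Omega(s\log s))$ calls.
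\end{enumerate}

Our last result replaces black-box access by a complexity assumption. The \emph{bipartite planted clique conjecture} (see Brennan and Bresler, 2020) concerns a uniformly random $d\times k$ binary matrix, with $d$ and $k$ polynomially related. Under the alternative, a uniformly random $K\times s$ submatrix is set to all ones. We use the conjecture in the following form: if $K=o(\sqrt d)$ and $s=o(\sqrt k)$, no randomized polynomial-time test has error probabilities summing to at most $1/2$ for all large sizes. As usual in such reductions, real arithmetic and Gaussian sampling have unit cost.

Let $\cH_d$ be the class of functions $h_\tau(a,u)=(1+\tau_au)/2$ on $[d]\times\{\pm1\}$, for $\tau\in\{\pm1\}^d$. ERM over $\cH_d$ takes linear time.

\begin{theorem}\label{thm:clique}
Assume the conjecture, and fix $\beta\in(0,1/2)$. Let $d,s,k,n\to\infty$ be polynomially related, with $s=o(\sqrt k)$, $m\ge ds^2$ and $np^2k\le c$. No polynomial-time learner for $\cH_d$ and $\ell_p$ has regret at most $p\sqrt{s^2d^{1/2-\beta}/m}$ with probability $0.9$ for all $\cD$ and all priors uniform on $s$ positions.
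\end{theorem}

For example, take $s=d$ and $k=\lceil d^{2.1}\rceil$. Theorem~\ref{thm:sharp} achieves cost $d^{2.1}$, while cost $d^{2.49}$ is out of reach in polynomial time.

\section{Conclusions and Future Work}

A conversion model can be learned from attribution sets with no labels and no knowledge of the prior. For rich classes this loses only a constant factor in data. For peaked or unimodal priors, polynomially many ERM calls are nearly optimal. For scattered priors, knowing the prior saves an exponential number of calls. Three questions remain.
\begin{itemize}
\item Our lower bounds need rare conversions, so we do not determine the rate for every pair $(n,p)$. For $0<u<k\le n/2$ we have $\mathrm{Cov}(N_t,N_{t+u})=-p^2\sum_r\pi[r]\pi[r+u]$. When $np^2$ is very large, the spacing of the sets therefore carries information about $\pi$, and faster rates may be possible.
\item For infinite classes, Theorem~\ref{thm:calls} with the best $j$ is within a factor $O(\log(ek))$ of the cost $k+\Phi$. We have removed this factor only for finite classes.
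\item The rank-one structure requires delays that do not depend on features. It would be useful to know the price of a prior that depends on a few unknown features.
\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:est}}\label{app:est}

We drop the segment index when it plays no role.

\begin{lemma}\label{lem:mom}
Fix $w\in\R^k$. Let $\psi_i=\psi(X_i,Y_i)$, where $\E\psi=0$ and $|\psi|\le2$. Then $\E\|v(w)\|^2\le m_0\|w\|^2$, and
\[
\E\sum_iv_i(w)\psi_i=m_0\ip{w}{\pi}\,\E[\psi\mid Y=1],\qquad
\mathrm{Var}\Big(\sum_iv_i(w)\psi_i\Big)\le8m_0\|w\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\xi_{i,i'}$ be $Y_i\ind\{t_i\in T\}w[i'-t_i]$ minus its mean. It depends only on $(Y_i,r_i)$, and $v_{i'}(w)=\sum_i\xi_{i,i'}$. By independence,
\[
\E\|v(w)\|^2=\sum_{i,i'}\E\xi_{i,i'}^2\le\|w\|^2\sum_i\E[Y_i\ind\{t_i\in T\}]=m_0\|w\|^2 .
\]
Next, write
\[
\sum_iv_i(w)\psi_i=\sum_i\xi_{i,i}\psi_i+\sum_{i<i'}(\xi_{i,i'}\psi_{i'}+\xi_{i',i}\psi_i).
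\]
Each pair term has conditional mean zero given the triple $(X,Y,r)$ of either of its two clicks. So all the displayed terms are uncorrelated, and the variance is at most $8\sum_{i,i'}\E\xi_{i,i'}^2$. Finally, $\E[\xi_{i,i}\psi_i]=p\,\E[\psi\mid Y=1]\sum_r\pi[r]w[r]\ind\{i-r\in T\}$. Summing over $i$ gives the mean.
\end{proof}

Condition on all labels and positions. Then $v(w)$ is fixed, the $X_i$ are independent, and $\E[\bar g(X_i)\mid Y_i]=\Delta(g)(Y_i-p)/(1-p)$. Put $A(w)=\sum_iv_i(w)(Y_i-p)/(1-p)$. With conditional probability at least $1-e^{-x}$,
\begin{equation}\label{eq:dev}
\sup_{g\in\cG}|S(w,g)-A(w)\Delta(g)|\le C\|v(w)\|\sqrt{d+x}.
\end{equation}
This is the standard bound for a weighted empirical process. Under any probability measure, the $L_2$ covering numbers of $\cG$ at scale $\varepsilon\le1$ are at most $(C/\varepsilon)^{Cd}$ (Haussler, 1995). Apply this to the measure with mass $v_i^2/\|v\|^2$ at $X_i$. Symmetrization and Dudley's integral bound the expected supremum by $C\|v\|\sqrt d$. McDiarmid's inequality, with differences $2|v_i|$, then gives \eqref{eq:dev}.

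\begin{proof}[Proof of Theorem~\ref{thm:est}]
By \eqref{eq:loss}, it suffices to bound $|\widehat\Delta(g)-\Delta(g)|$. If $n<20k$, this is at most $2\le C\sqrt{k/m}$. Otherwise, put $q(g)=Z(\widehat w,g)/Z(\widehat w,\widehat g)\in[-1,1]$. Then $|\widehat\Delta(g)|\le2$, which proves the last claim. Also,
\begin{equation}\label{eq:split}
|\widehat\Delta(g)-\Delta(g)|\le|\widehat\Delta_0-\Delta(\widehat g)|+|q(g)\Delta(\widehat g)-\Delta(g)| .
\end{equation}
The third segment is independent of $\widehat g$, and $\ip{\one}{\pi}=1$. By Lemma~\ref{lem:mom} and Chebyshev's inequality, the first term is at most $C\sqrt{k/m}$ with probability $0.99$. The second term is at most $2\Delta^*\le4$. It remains to bound it by $C\sqrt{\kappa/m}$, and we may assume that $m/\kappa$ exceeds a large constant.

Put $\alpha(w)=A_2(w)/(\|v_2(w)\|\sqrt{d+\len(w)})$ and $\alpha^*=\max_{w\in\cW}|\alpha(w)|$. Apply \eqref{eq:dev} with $x=\len(w)+\log100$ and take a union bound. With probability $0.99$,
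\begin{equation}\label{eq:rankone}
|Z(w,g)-\alpha(w)\Delta(g)|\le C_1\qquad\text{for all }w\in\cW,\ g\in\cG .
\end{equation}
Let $w$ attain $\kappa$. Apply Lemma~\ref{lem:mom} with $\psi=(Y-p)/(1-p)$. With probability $0.98$, we have $\|v_2(w)\|\le10\sqrt{m_0}\|w\|$ and
\[
|A_2(w)|\ge m_0|\ip{w}{\pi}|-\sqrt{800m_0}\|w\|\ge m_0|\ip{w}{\pi}|/2 .
\]
Hence $\alpha^*\ge\sqrt{m_0/\kappa}/20$.

If $\alpha^*\Delta^*\le2C_1$, the second term of \eqref{eq:split} is at most $2\Delta^*\le4C_1/\alpha^*$. Otherwise, \eqref{eq:rankone} gives $|Z(\widehat w,\widehat g)|\ge\alpha^*\Delta^*-C_1\ge\alpha^*\Delta^*/2$. In the numerator below the rank-one parts cancel, so
\[
|q(g)\Delta(\widehat g)-\Delta(g)|
=\frac{|Z(\widehat w,g)\Delta(\widehat g)-Z(\widehat w,\widehat g)\Delta(g)|}{|Z(\widehat w,\widehat g)|}
\le\frac{2C_1\Delta^*}{\alpha^*\Delta^*/2}=\frac{4C_1}{\alpha^*}.
\]
This proves the theorem. We note that \eqref{eq:rankone} also gives $|\Delta(\widehat g)|\ge\Delta^*-2C_1/\alpha^*$.
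\end{proof}

\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

Both dictionaries contain $\one$ with length $\log2$, so $\kappa\le2dk$ always holds. We assume $n\ge20k$, since otherwise $\rate(k)\ge cp$ and there is nothing to prove.

\begin{proof}[Proof of Theorem~\ref{thm:calls}]
Add all $\binom{k+j-1}{j}$ vectors of nonnegative integers with sum $j$, each with length $\log Q_j$. The learner then makes $Q_j$ calls.

We find a good rule by Maurey's sampling argument. Let $J$ be the set of the $j$ heaviest positions, and put $P=\pi(J)$. Then $P^2\le j\Sigma_j$. Let $w$ be the histogram of $j$ independent draws from $\pi$ conditioned on $J$. We have
\[
\E\ip{w}{\pi}=\frac{j\Sigma_j}{P},\qquad \E\|w\|^2\le j+\frac{j^2\Sigma_j}{P^2}\le\frac{2j^2\Sigma_j}{P^2}.
\]
So $\E\ip{w}{\pi}^2\ge(\Sigma_j/2)\,\E\|w\|^2$, and some $w$ in the dictionary has $\|w\|^2/\ip{w}{\pi}^2\le2/\Sigma_j$. Now apply Theorem~\ref{thm:est}.
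\end{proof}

For Theorem~\ref{thm:sharp} we need an exponential bound that holds despite overlaps.

\begin{lemma}\label{lem:mgf}
For $|g|\le1$, $r\in[k]$ and $|\lambda|\le1/20$,
\[
\log\E\exp\big(\lambda S(e_r,g)\big)\le\lambda m_0\pi[r]\Delta(g)+C_2m_0\lambda^2 .
\]
\end{lemma}

\begin{proof}
Put $u_t=\lambda\bar g(X_{t+r})$, so that $\lambda S(e_r,g)=\sum_{t\in T}(N_t-p)u_t$. Given the features, the clicks contribute independently to $\sum_{t\in T}N_tu_t$. Applying $1+x\le e^x$ to each click gives
\[
\E e^{\lambda S(e_r,g)}\le\E\exp\Big(\sum_{r'}\pi[r']\sum_{t\in T}\zeta_{t,r'}\Big),\qquad
\zeta_{t,r'}=\eta(X_{t+r'})(e^{u_t}-1)-pu_t .
\]
By H\"older's inequality, the right side is at most $\prod_{r'}\big(\E\exp\sum_t\zeta_{t,r'}\big)^{\pi[r']}$. Since $|u_t|\le2|\lambda|$ and $\E\eta(X)=p$, we have
\[
|\zeta_{t,r'}|\le1/2,\qquad \E\zeta_{t,r'}^2\le Cp\lambda^2,\qquad \E\zeta_{t,r'}\le\lambda p\Delta(g)\ind\{r'=r\}+4p\lambda^2 .
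\]
For $r'=r$, the variables $\zeta_{t,r'}$ are independent across $t$. For $r'\ne r$, split $T$ by the parity of $\lfloor t/|r-r'|\rfloor$; they are independent within each part. Use the Cauchy--Schwarz inequality and $\E e^{2\zeta}\le\exp(2\E\zeta+4\E\zeta^2)$. This gives
\[
\log\E\exp\sum_t\zeta_{t,r'}\le\sum_t\big(\E\zeta_{t,r'}+2\E\zeta_{t,r'}^2\big).
\]
Averaging over $r'$ with weights $\pi[r']$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $C_0=C_2+1$. For each $g\in\cG$, each sign, and each integer $1\le l\le\lceil L_1\rceil$, add the rule
\[
w[r]=\Big(\pm\frac{S_1(e_r,g)}{\sqrt{m_0}}-C_0\sqrt l\Big)_+,\qquad \len(w)=\log\big(2^{d+2}l(l+1)\big),
\]
unless it is zero. The result is a dictionary. If $\Phi=dk$, the rule $\one$ suffices. Otherwise, let $j$ attain the inner minimum in \eqref{eq:Phi}. Put $l=\lceil L_j\rceil$ and $H=m_0(\Delta^*)^2\Sigma_j$, and let $C_3$ be a large constant. If $H\le C_3(d+jl)$, then $\Delta^*\le C\sqrt{\Phi/m}$, and Theorem~\ref{thm:est} gives the claim. So assume $H>C_3(d+jl)$.

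Choose $g$ and the sign so that $\pm\Delta(g)=\Delta^*$, and let $w$ be the corresponding rule at level $l$. Write $\pm S_1(e_r,g)/\sqrt{m_0}=\nu[r]+\xi_r$, where $\nu=\sqrt{m_0}\,\Delta^*\pi$ and $\E\xi_r=0$. Put $F^2=\sum_r(\xi_r-C_0\sqrt l)_+^2$.

Since $4m_0\ge H>C_3l$, Lemma~\ref{lem:mgf} applies with $|\lambda|=\sqrt{l/m_0}$. Using $x_+^2\le2e^{\sqrt l\,x}$, we get
\[
\E F^2\le2ke^{C_2l-C_0l}=2ke^{-l}\le2j^2/d .
\]
Let $\nu_J$ be the restriction of $\nu$ to its $j$ heaviest positions, so that $\|\nu_J\|^2=H$. By Lemma~\ref{lem:mom}, $\E\ip{\nu_J}{\xi}^2\le8H$. Hence, with probability $0.98$, we have $F^2\le200j^2/d$ and
\[
\ip{w}{\nu}\ge\ip{w}{\nu_J}\ge H+\ip{\nu_J}{\xi}-C_0\sqrt{ljH}\ge H/2 .
\]
Next, $w[r]\le\nu[r]+(\xi_r-C_0\sqrt l)_+$. This gives $\|w\|^2\le\ip{w}{\nu}+\|w\|F$, and so $\|w\|^2\le2\ip{w}{\nu}+F^2$. As $H\ge j$,
\[
\frac{\|w\|^2}{\ip{w}{\pi}^2}=\frac{H}{\Sigma_j}\cdot\frac{\|w\|^2}{\ip{w}{\nu}^2}
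\le\frac4{\Sigma_j}\Big(1+\frac{F^2}{H}\Big)\le\frac C{\Sigma_j}\Big(1+\frac jd\Big).
\]
Finally, $d+\len(w)\le C(d+l)$ and $(d+l)(1+j/d)\le d+3jl$. Therefore $\kappa\le C\Phi$, and Theorem~\ref{thm:est} gives the claim with probability at least $0.94$.
\end{proof}

\section{Proofs for Section~\ref{sec:low}}\label{app:low}

All hard instances have the following form. The feature $X=(a,u)$ is uniform on $[B]\times\{\pm1\}$, and we call $a$ its \emph{cell}. For a vector $\theta\in[-1/2,1/2]^B$, we set $\eta(a,u)=p(1+\theta_au)$. For any function $h$ with values in $[0,1]$, put $\tau_a(h)=h(a,1)-h(a,-1)\in[-1,1]$. Under the loss $\ell_p$,
\begin{equation}\label{eq:hard}
\cL(h)=1-\frac{p}{2B}\ip{\theta}{\tau(h)} .
\end{equation}
The hypothesis $h_\tau(a,u)=(1+\tau_au)/2$ has $\tau(h_\tau)=\tau$.

We use the negative association of random permutations (Joag-Dev and Proschan, 1983). If $\rho$ is uniform, $\nu\in\R^k$, and the functions $\phi_r$ are nonnegative and nondecreasing, then
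\begin{equation}\label{eq:NA}
\E\prod_r\phi_r(\nu[\rho(r)])\le\prod_r\E\,\phi_r(\nu[\rho(r)]).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:stat}}

The first lemma removes the dependence among the counts. Its proof is a multivariate version of an argument of Kontoyiannis et al.\ (2005).

\begin{lemma}\label{lem:poi}
Condition on the features in a hard instance, and write $\eta_i=\eta(X_i)$. Let $P$ be the law of $N=(N_t)$. Let $\widetilde P$ be the law of independent Poisson variables with means $\mu_t=\sum_r\pi[r]\eta_{t+r}$. Then $\KL(P\|\widetilde P)\le27np^2\Sigma$.
\end{lemma}

\begin{proof}
The modified logarithmic Sobolev inequality of Bobkov and Ledoux (1998), after tensorization, states that for positive $f$,
\[
\mathrm{Ent}_{\widetilde P}(f)\le\sum_t\mu_t\,\E_{\widetilde P}\frac{(f(N+e_t)-f(N))^2}{f(N)} .
\]
Take $f=dP/d\widetilde P$. Since all $\eta_i<1$, the equality $f(x)=0$ implies $f(x+e_t)=0$. Applying the inequality to $f+\varepsilon$ and letting $\varepsilon\to0$ therefore gives
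\[
\KL(P\|\widetilde P)\le\sum_t\mu_t\,\E_P\Big(\frac{(N_t+1)P(N+e_t)}{\mu_tP(N)}-1\Big)^2 .
\]
Summing over the clicks that can produce a window at $t$, we find
\[
(x_t+1)P(x+e_t)=\sum_i\frac{\eta_i\pi[i-t]}{1-\eta_i}\,\PP(Y_i=0,\ N=x).
\]
So the expression in parentheses is the conditional expectation, given $N$, of
\[
\frac1{\mu_t}\sum_i\eta_i\pi[i-t]\,\frac{\eta_i-Y_i}{1-\eta_i}.
\]
Jensen's inequality and independence give $\KL(P\|\widetilde P)\le\sum_t\mu_t^{-1}\sum_i\pi[i-t]^2\eta_i^3/(1-\eta_i)$. Now use $p/2\le\eta_i\le3p/2\le3/4$.
\end{proof}

The second lemma is the source of the formula for $\Phi$.

\begin{lemma}\label{lem:overlap}
Let $0<\varepsilon\le1/8$ and $0\le x\le\varepsilon\Phi$. For uniform $\rho$, we have $\E\exp(x\ip{\pi}{\pi^\rho})\le e^{C\varepsilon d}$.
\end{lemma}

\begin{proof}
Sort $\nu=\sqrt x\,\pi$ in decreasing order. By \eqref{eq:Phi}, $\|\nu\|_1\le\sqrt{\varepsilon dk}$, and $\sum_{r\le j}\nu[r]^2\le\varepsilon(d+jL_j)$ for every $j$.

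Let $j_0$ be the largest $j\in[k]$ with $jL_j\le d$, or $0$ if there is none. By the Cauchy--Schwarz inequality, the terms $\nu[r]\nu[\rho(r)]$ with $r\le j_0$ or $\rho(r)\le j_0$ sum to at most $4\varepsilon d$. We may therefore set the first $j_0$ entries to zero. The remaining entries satisfy $\nu[r]^2\le\varepsilon(d+rL_r)/r\le2\varepsilon L_r$.

For $y,z\ge0$ we have $e^{yz}-1\le ye^{y^2/2}\cdot ze^{z^2/2}$. With \eqref{eq:NA}, this gives
\[
\log\E\exp\Big(\sum_r\nu[r]\nu[\rho(r)]\Big)\le\frac1k\sum_{r,r'}\big(e^{\nu[r]\nu[r']}-1\big)\le\frac1k\Big(\sum_r\nu[r]e^{\nu[r]^2/2}\Big)^2 .
\]
If $r^2\ge dk$, then $L_r\le2$, so these indices contribute at most $2\|\nu\|_1$ to the last sum. If $r^2<dk$, the $r$-th term is at most
\[
\sqrt{2\varepsilon L_r}\,e^{L_r/8}\le C\sqrt\varepsilon\,e^{L_r/4}\le C\sqrt\varepsilon\,(dk)^{1/4}r^{-1/2}.
\]
The whole sum is thus at most $C\sqrt{\varepsilon dk}$.
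\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}(a)]
Take $B=d$, the class $\cH_d$ and the loss $\ell_p$. Let $\theta=\gamma\sigma$, with $\sigma$ uniform on $\{\pm1\}^d$ and $\gamma^2=\varepsilon\min\{1,\Phi/m\}$ for a small constant $\varepsilon$. Use the prior $\pi^\rho$ with $\rho$ uniform. By \eqref{eq:hard}, regret at most $p\gamma/4$ implies the event $\mathcal E=\{\ip{\sigma}{\tau(\widehat h)}\ge d/2\}$.

We compare three laws of $(\sigma,\rho,X,N)$. The law $P$ is the true one, and $\widetilde P$ uses the Poisson counts of Lemma~\ref{lem:poi}. Under $P_0$, the counts are i.i.d.\ Poisson with mean $p$, independent of everything else. The output is then independent of $\sigma$, so $P_0(\mathcal E)\le e^{-d/8}$ by Hoeffding's inequality.

Let $\Lambda$ be the likelihood ratio of $\widetilde P$ to $P_0$ on $(\sigma,X,N)$. For two vectors of Poisson means $\mu,\mu'$, the product of their likelihood ratios has null expectation $\exp(\sum_t(\mu_t-p)(\mu'_t-p)/p)$. The variables $U_i=\sigma_{a_i}u_i$ are independent uniform signs. Define the circulant matrix $\Pi_\rho$ by $(\Pi_\rho U)_t=\sum_r\pi^\rho[r]U_{t+r}$. With an independent copy $\rho'$ of $\rho$,
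\[
\E_{P_0}\Lambda^2=\E\exp\big(p\gamma^2\,U^\top AU\big),\qquad A=\Pi_\rho^\top\Pi_{\rho'} .
\]
Here $\mathrm{tr}\,A=n\ip{\pi^\rho}{\pi^{\rho'}}$, $\|A\|_{\rm op}\le1$ and $\|A\|_F^2\le n\Sigma$. The Hanson--Wright inequality (Rudelson and Vershynin, 2013) gives $\log\E e^{\lambda(U^\top AU-\mathrm{tr}A)}\le C\lambda^2\|A\|_F^2$ for $|\lambda|\le c/\|A\|_{\rm op}$. Together with Lemma~\ref{lem:overlap}, it yields
\[
\E_{P_0}\Lambda^2\le\exp(Cnp^2\Sigma+C\varepsilon d)\le e^{d/16}.
\]
By the Cauchy--Schwarz inequality, $\widetilde P(\mathcal E)\le e^{-d/32}$. Data processing and Lemma~\ref{lem:poi} now give
\[
P(\mathcal E)\le\frac{\KL(P\|\widetilde P)+\log2}{\log(1/\widetilde P(\mathcal E))}\le\frac{32(27np^2\Sigma+\log2)}{d}\le\frac12 .
\]
So for some $(\sigma,\rho)$, the regret exceeds $p\gamma/4$ with probability at least $1/2$. The learner's output was an arbitrary function, so the argument applies to any binary class that shatters $2d$ points.

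For Remark~\ref{rem:known}, fix $\rho=\rho'$ to be the identity and replace $\Phi$ by $d/\Sigma$. The trace term is then $m\gamma^2\Sigma\le\varepsilon d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}(b)]
Take $B=1$ and $\gamma^2=c\min\{1,k/m\}$, with $\gamma\le1/16$. Define two instances by
\[
\theta_\pm=\tfrac14\pm\gamma,\qquad \theta_\pm\pi_\pm=\tfrac3{16}\,\pi+\big(\theta_\pm-\tfrac3{16}\big)\one/k .
\]
Each $\pi_\pm$ is a mixture of $\pi$ and the uniform prior. It satisfies $\pi_\pm\ge3\pi/5$ and $\|\pi_\pm\|^2\le\Sigma$.

The Poisson means are at least $p/2$, and $\mu_t^+-\mu_t^-=(2p\gamma/k)\sum_ru_{t+r}$. The divergence between the two Poisson models is therefore at most $\sum_t\E(\mu_t^+-\mu_t^-)^2/(p/2)=8m\gamma^2/k$. By Lemma~\ref{lem:poi} and Pinsker's inequality, the two true models are within total variation $1/3$.

Use the loss $\ell_{5p/4}$ and the class $\{0,\ u\mapsto(1+u)/2\}$. For any $h$,
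\[
\cL(h)=1+\tfrac p2\big[\mp\gamma\,h(1)+(\tfrac12\pm\gamma)\,h(-1)\big].
\]
The regret is at least $p\gamma(1-h(1))/2$ in the first instance, and at least $p\gamma\,h(1)/2$ in the second. Regret below $p\gamma/4$ would thus identify the instance. In one of the two, this fails with probability at least $1/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

Call a collection of windows \emph{good} if it consists of $M\le100m$ pairwise disjoint windows. The \emph{ideal experiment} is defined as follows.
\begin{enumerate}
\item Draw a good collection with probability proportional to $p^M(1-p)^{n-M}$.
\item In each window, independently, draw a position from the prior. The click at that position gets a feature with density $1+\theta_au$ relative to the uniform law.
\item Give all other clicks uniform features.
\end{enumerate}
The first step depends on neither $\theta$ nor the prior.

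\begin{lemma}\label{lem:ideal}
If $np^2k\le c$, the data of any hard instance are within total variation $0.02$ of the ideal experiment.
\end{lemma}

\begin{proof}
Two windows can meet only if their conversions are within distance $2k$. So the true collection fails to be good with probability at most $0.01+2np^2k$. A given good collection, with given positions $r_1,\dots,r_M$ in its windows, has probability $p^M(1-p)^{n-M}\prod_l\pi[r_l]$. Conditioning on goodness therefore gives the ideal experiment, except that non-converting clicks have density $1-\frac p{1-p}\theta_au$. Making these clicks uniform costs a divergence of at most $4np^2$. Pinsker's inequality completes the proof.
\end{proof}

The next lemma bounds how well a guess can correlate with a permuted prior.

\begin{lemma}\label{lem:guess}
Let $z\in\R^k$, $j\in[k]$ and $Q\le Q_{j+1}$. For uniform $\rho$, with probability at least $1-1/(100Q)$,
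\[
\ip{z}{\pi^\rho}\le C\|z\|\sqrt{\Sigma_j+1/k}.
\]
\end{lemma}

\begin{proof}
We may assume $z\ge0$ and $\|z\|=1$. The $j$ largest entries of $\pi$ contribute at most $\sqrt{\Sigma_j}$. Let $\nu$ be $\pi$ with those entries set to zero. Put $b=\sqrt{(\Sigma_j+1/k)/j}$ and $\beta=1/(kb)\le\sqrt{j/k}$. Each $\nu[\rho(r)]/b$ lies in $[0,1]$ and has mean at most $\beta$.

The inequality of Kearns and Saul (1998), proved in Berend and Kontorovich (2013), implies
\[
1+\beta(e^x-1)\le\exp\big(\beta x+x^2/\log(e/\beta)\big)\qquad(0<\beta\le1).
\]
By convexity and \eqref{eq:NA}, for $\lambda\ge0$,
\[
\E\exp\big(\lambda\ip{z}{\nu^\rho}/b\big)\le\exp\big(\lambda\beta\sqrt k+\lambda^2/\log(e/\beta)\big).
\]
Since $\log(e/\beta)\ge\frac12\log(ek/j)$, Chernoff's bound gives
\[
\PP\big(\ip{z}{\nu^\rho}>k^{-1/2}+bx\big)\le\exp\big(-x^2\log(ek/j)/8\big).
\]
We have $\log(100Q_{j+1})\le Cj\log(ek/j)$, so $x=C\sqrt j$ suffices.
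\end{proof}

We also need to know how large a score the decoys reach. We split a Rademacher sum into a head and a tail, as in Montgomery-Smith (1990). Fix an integer $1\le q\le B$. For $v\in\R^B$, let $J$ index its $q$ largest coordinates in absolute value. Let $v_*=\min_{a\in J}|v_a|$, and let $v'$ be $v$ with the coordinates in $J$ set to zero. Put
\[
\Gamma(v)=\sum_{a\in J}|v_a|-\frac{qv_*}2+\frac{\sqrt q\,\|v'\|}3 .
\]

\begin{lemma}\label{lem:decoy}
For $\tau$ uniform on $\{\pm1\}^B$, we have $\PP(\ip{v}{\tau}\ge\Gamma(v))\ge2^{-5q}$.
\end{lemma}

\begin{proof}
With probability $2^{-q}$, the vector $\tau$ matches the signs of $v$ on $J$. If $\|v'\|^2\le2qv_*^2$, then $\Gamma(v)\le\sum_{a\in J}|v_a|$. It then suffices that $\ip{v'}{\tau}\ge0$, which has probability at least $1/2$.

Otherwise, every coordinate of $v'$ has square less than $\|v'\|^2/(2q)$. Greedy grouping splits these coordinates into $q$ groups, each of squared norm at least $\|v'\|^2/(2q)$. By the Paley--Zygmund inequality and symmetry, the Rademacher sum over a group is at least half the norm of the group with probability at least $3/32>2^{-4}$. If this holds for all groups, then $\ip{v'}{\tau}\ge\sqrt q\,\|v'\|/3$.
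\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Take $B$ sufficiently large in terms of $n$ and $d$. Put $q=\lfloor d/10\rfloor$ and
\[
\gamma^2=c\min\Big\{1,\ \frac{d}{m(\Sigma_j+1/k)}\Big\}\le\frac1{16}.
\]
Let $\sigma$ and the \emph{decoys} $\tau^1,\dots,\tau^{2^d-1}$ be independent and uniform on $\{\pm1\}^B$. The class consists of $h_\sigma$ and the $h_{\tau^i}$. We set $\theta=\gamma\sigma$ and use the prior $\pi^\rho$ with $\rho$ uniform.

The loss is affine in $\tau$. An ERM call therefore amounts to a vector $v\in\R^B$, and it returns a member of the class maximizing $\ip{v}{\cdot}$. We break ties in favor of decoys, and then by index. We work in the ideal experiment and fix the learner's coins. The \emph{decoy run} is the execution in which calls are answered using the decoys alone. We show that the true run usually coincides with it.

\medskip\noindent\textbf{Step 1: the decoys score well on every call.} Fix the data, which are independent of the decoys. For a sequence $I$ of fewer than $Q$ decoy indices, let $v^I$ be the call made after receiving those decoys as answers. The decoys outside $I$ are independent of $v^I$. By Lemma~\ref{lem:decoy}, none of them reaches $\Gamma(v^I)$ with probability at most $\exp(-(2^d-Q)2^{-d/2})$. There are at most $Q2^{dQ}$ sequences, and $Q\le2^{cd}$. So with probability $0.99$, every call $v$ of the decoy run has a decoy with score at least $\Gamma(v)$.

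\medskip\noindent\textbf{Step 2: the law of $\sigma$ given the data.} With probability $0.99$, the $n$ clicks have distinct cells. Assume this from now on. As $\sigma$ is uniform, the signs $u_i$ are then uniform and independent of $\rho$ and of the positions. Hence, given the data, $\rho$ is still uniform, and the positions $r_1,\dots,r_M$ in the windows are i.i.d.\ from $\pi^\rho$. Given these as well, the $\sigma_a$ are independent. The mean of $\sigma_a$ is $\gamma u$ if $(a,u)$ is a converting click, and zero otherwise.

\medskip\noindent\textbf{Step 3: $\sigma$ rarely wins a fixed call.} Fix $v$. Each coordinate of $\sigma$ in $J$ disagrees with the sign of $v$ with probability at least $3/8$. Except with probability $e^{-q/32}$, at least $q/4$ of them do. In that case,
\begin{equation}\label{eq:head}
\sum_{a\in J}v_a\sigma_a\le\sum_{a\in J}|v_a|-qv_*/2 .
\end{equation}
If $(a,u)$ is the $r$-th click of window $l$, put $y_{l,r}=v'_au$. Put $z[r]=\sum_ly_{l,r}$, so that $\|z\|^2\le M\|v'\|^2$. Write
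\[
\ip{v'}{\sigma}=\Big(\ip{v'}{\sigma}-\gamma\sum_ly_{l,r_l}\Big)+\gamma\Big(\sum_ly_{l,r_l}-\ip{z}{\pi^\rho}\Big)+\gamma\ip{z}{\pi^\rho}.
\]
Given $\rho$ and the positions, the first term is a sum of independent centered variables. Given $\rho$, so is the second. By Hoeffding's lemma, each is sub-Gaussian with variance proxy $\|v'\|^2$; for the second we use $\sum_l\max_ry_{l,r}^2\le\|v'\|^2$. Their sum therefore exceeds $\sqrt q\,\|v'\|/6$ with probability at most $e^{-q/144}$.

By Lemma~\ref{lem:guess} and the choice of $\gamma$, the third term exceeds $\sqrt q\,\|v'\|/6$ with probability at most $1/(100Q)$. Together with \eqref{eq:head}, this gives
\[
\PP\big(\ip{v}{\sigma}>\Gamma(v)\mid\text{data}\big)\le2e^{-q/144}+\frac1{100Q}\le\frac1{50Q}.
\]

\medskip\noindent\textbf{Finishing the proof.} The decoy run depends only on the data and the decoys, so Step 3 applies to each of its calls. With probability $0.98$, we have $\ip{v}{\sigma}\le\Gamma(v)$ for all of them. By Step 1 and induction on the calls, the true run then equals the decoy run.

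The output $\widehat h$ of the decoy run is independent of the coordinates of $\sigma$ in the $B-n$ unobserved cells. For large $B$, Hoeffding's inequality gives $\ip{\sigma}{\tau(\widehat h)}<B/2$ with probability $0.99$. By \eqref{eq:hard}, the regret then exceeds $p\gamma/4$. Including Lemma~\ref{lem:ideal}, the exceptional probabilities sum to less than $0.1$. Averaging yields a fixed instance with the required property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clique}}

Suppose that such a learner exists, and stop it at its polynomial time bound on every input. We build a planted clique test with $K=\lceil d^{(1-\beta)/2}\rceil$. Let $R\subseteq[k]$ be the set of planted columns.

\medskip\noindent\textbf{From bits to Gaussians.} Let $\varphi$ be the standard normal density, and put $\mu=1/\log(dk)$. Replace each $1$ in the matrix by a draw from $N(\mu,1)$. Replace each $0$ by a draw from the density proportional to $(2\varphi(x)-\varphi(x-\mu))_+$, using rejection sampling. The function inside is negative only for $x>(\log2)/\mu$. A fair bit is thus mapped to $N(0,1)$, up to total variation $o(1/(dk))$.

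Multiply the matrix on the left by a uniformly random orthogonal matrix. Up to total variation $o(1)$, the null case gives standard Gaussian noise. The planted case gives this noise plus $\mu\sqrt K\,\omega\one_R^\top$, where $\omega$ is uniform on the unit sphere of $\R^d$ and $\one_R$ is the indicator of $R$. With probability $1-o(1)$, we have $\|\omega\|_\infty\le(\log d)/\sqrt d$ and $\|\omega\|_1\ge\sqrt d/2$. Fix such an $\omega$.

\medskip\noindent\textbf{From Gaussians to clicks.} A draw from $N(x,1)$ can be cloned into $l$ independent draws from $N(x/\sqrt l,1)$. To do so, append $l-1$ standard normals and apply an orthogonal map that sends $e_1$ to $\one/\sqrt l$.

Clone the matrix into two copies $G$ and $G'$. Clone each entry of $G$ into $l=\lceil200m/d\rceil$ copies, and keep their signs. In the planted case, the signs from entry $(a,r)$ have mean $\theta_a\ind\{r\in R\}/s$, where
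\[
\theta_a=s\cdot\mathrm{erf}\big(\mu\sqrt{K/(4l)}\,\omega_a\big).
\]
Put $\gamma=\|\theta\|_\infty$. Then $\gamma^2\le Cs^2K/m=o(1)$. Also, $\theta_a=(1+o(1))\,c_*\omega_a$ uniformly in $a$, for some $c_*=\Theta(s\mu\sqrt{Kd/m})$.

Draw a good collection of windows, by simulating the model with any prior until the collection is good. Give every click a uniform cell, and give uniform signs to the clicks outside the windows. If the $r$-th click of a window has cell $a$, give it an unused sign from entry $(a,r)$. By Chernoff's bound, the signs run out with probability at most $dk\,e^{-cm/d}=o(1)$.

Up to this error, the windows in the planted case are independent, with density $\prod_{r\in R}(1+\theta_{a_r}u_r/s)$. In the ideal experiment with prior uniform on $R$, the density is $1+\sum_{r\in R}\theta_{a_r}u_r/s\ge1/2$. The $\chi^2$-divergence of the first from the second is at most
\[
2\sum_{i\ge2}\binom si(\gamma/s)^{2i}\le2\gamma^4/s^2 .
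\]
Over all windows, the Kullback--Leibler divergence is at most $Cm\gamma^4/s^2\le Cs^2K^2/m\le CK^2/d=o(1)$. By Lemma~\ref{lem:ideal}, the simulated data are within total variation $0.02+o(1)$ of a hard instance.

\medskip\noindent\textbf{The test.} Run the learner on the simulated data, and let $\tau=\tau(\widehat h)$. Declare a planted clique if $\max_r(\tau^\top G')[r]\ge2\sqrt{d\log k}$. In the null case, $G'$ is independent of $\tau$ and $\|\tau\|^2\le d$. The test then errs with probability at most $1/k+o(1)$.

In the planted case, the learner meets its guarantee with probability at least $0.88-o(1)$. Its regret is then at most
\[
ps\sqrt{d^{1/2-\beta}/m}=o\big(ps\mu\sqrt{K/m}\big)=o\big(p\|\theta\|_1/d\big).
\]
By \eqref{eq:hard}, $\ip{\theta}{\tau}\ge(1-o(1))\|\theta\|_1$, and hence $\ip{\omega}{\tau}\ge\sqrt d/4$. The noise in $G'$ is independent of $\tau$. For $r\in R$, the variable $(\tau^\top G')[r]$ thus has variance at most $d$ and mean at least $c\mu\sqrt{Kd}$. This mean is of larger order than $\sqrt{d\log k}$, so the test accepts with conditional probability $1-o(1)$. The two error probabilities sum to at most $0.12+o(1)$, which contradicts the conjecture. \qed

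\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

L.~Applebaum, R.~Busa-Fekete, A.~Y.~Chen, C.~Gentile, T.~Koren and A.~Mokhtari (2026a). Statistical learning from attribution sets. arXiv:2602.06276.

L.~Applebaum, T.~Dick, C.~Gentile, H.~Kaplan and T.~Koren (2026b). Optimal learning from label proportions with general loss functions. arXiv:2509.15145.

Y.~Baraud (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8.

D.~Berend and A.~Kontorovich (2013). On the concentration of the missing mass. \emph{Electron.\ Commun.\ Probab.} 18.

Q.~Berthet and P.~Rigollet (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}.

A.~Blum and T.~Mitchell (1998). Combining labeled and unlabeled data with co-training. \emph{COLT}.

S.~Bobkov and M.~Ledoux (1998). On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures. \emph{J.\ Funct.\ Anal.} 156.

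M.~Brennan and G.~Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}.

M.~Brennan, G.~Bresler and W.~Huleihel (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}.

R.~Busa-Fekete, T.~Dick, C.~Gentile, H.~Kaplan, T.~Koren and U.~Stemmer (2025). Nearly optimal sample complexity for learning with label proportions. \emph{ICML}.

O.~Chapelle (2014). Modeling delayed feedback in display advertising. \emph{KDD}.

A.~Chen, C.~Gentile, H.~Kaplan and T.~Koren (2026). Supervised learning with hidden correspondences. arXiv:2612.02241.

O.~Collier, L.~Comminges and A.~Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann.\ Statist.} 45.

Y.~Ding, D.~Kunisky, A.~Wein and A.~Bandeira (2024). Subexponential-time algorithms for sparse PCA. \emph{Found.\ Comput.\ Math.} 24.

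D.~Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J.\ Combin.\ Theory A} 69.

E.~Hazan and T.~Koren (2016). The computational power of optimization in online learning. \emph{STOC}.

J.~Jin, Z.~T.~Ke and W.~Wang (2017). Phase transitions for high dimensional clustering and related problems. \emph{Ann.\ Statist.} 45.

K.~Joag-Dev and F.~Proschan (1983). Negative association of random variables with applications. \emph{Ann.\ Statist.} 11.

M.~Kearns and L.~Saul (1998). Large deviation methods for approximate probabilistic inference. \emph{UAI}.

I.~Kontoyiannis, P.~Harremo\"es and O.~Johnson (2005). Entropy and the law of small numbers. \emph{IEEE Trans.\ Inform.\ Theory} 51.

M.~L\"offler, A.~Wein and A.~Bandeira (2022). Computationally efficient sparse clustering. \emph{Inf.\ Inference} 11.

Z.~Ma and Y.~Wu (2015). Computational barriers in minimax submatrix detection. \emph{Ann.\ Statist.} 43.

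S.~Montgomery-Smith (1990). The distribution of Rademacher sums. \emph{Proc.\ Amer.\ Math.\ Soc.} 109.

A.~Orlitsky and A.~T.~Suresh (2015). Competitive distribution estimation: Why is Good--Turing good. \emph{NeurIPS}.

M.~Rudelson and R.~Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron.\ Commun.\ Probab.} 18.

G.~Valiant and P.~Valiant (2016). Instance optimal learning of discrete distributions. \emph{STOC}.

\endgroup
\end{document}
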